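# On the Convergence of Constraint Preconditioned Conjugate Gradients in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse in floating point arithmetic the two standard forms of the conjugate gradient method with a constraint preconditioner: the primal–dual iteration and the projected iteration with residual update. We assume that the Hessian is positive definite on the null space of the constraints and that the preconditioner has a diagonal leading block. Let δ be the backward error of a preconditioner solve times the order of the preconditioner's condition number, and let δ be below a fixed negative power of a condition measure Θ of the Hessian.

The projected iteration then keeps the Chebyshev rate of exact arithmetic until its relative error is δ, up to a factor polynomial in Θ and log(1/δ). With iterative refinement it is backward stable after O(√κ log(1/ε)) solves, where κ is the reduced condition number and ε the working precision. The primal–dual iteration reaches the accuracy √δ, up to the same kind of factor, if the preconditioned reduced Hessian has no eigenvalue below 1/2. Both the square root and the threshold 1/2 are sharp in the worst case.

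**Keywords:** Preconditioned Conjugate Gradient Method, Constraint Preconditioners, Rounding Error Analysis, Interior–Point Methods.

## 1 Introduction

Interior–point methods for nonlinear programming repeatedly solve systems of the form

$$Mv=k,\qquad M=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\quad v=\begin{pmatrix}x\\y\end{pmatrix},\quad k=\begin{pmatrix}c\\b\end{pmatrix},\tag{1}$$

where $H$ is symmetric of order $n$ and $A$ is $m\times n$. Except in Section 3.3, we assume that

(A1) $A$ has full row rank and $H$ is positive definite on the null space of $A$.

A common solver is the preconditioned conjugate gradient (PCG) method with the constraint preconditioner

$$P=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.$$

We take $G$ positive diagonal, as Bonettini, Ruggiero and Tinti do in [3], and scale the system so that $G=I$ and $\|A\|\le1$. All statements refer to the scaled system, whose solution is $v_*=(x_*,y_*)$.

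Let $Z$ be an orthonormal basis of the null space of $A$, and let $K=Z^THZ$. Put $\Lambda=\max(1,\|H\|)$, suppose that $\lambda_-I\preceq K\preceq\lambda_+I$ with $0<\lambda_-\le\lambda_+\le\Lambda$, and set

$$\kappa=\lambda_+/\lambda_-,\qquad \Theta=\Lambda\max(1,1/\lambda_-),\qquad \sigma=\sigma_{\min}(A).$$

Then $\kappa\le\Theta$, and the condition number of $P$ is of order $\sigma^{-2}$.

One may apply PCG to the whole system (1), following Lukšan and Vlček [10]. Alternatively, one may iterate on $x$ and project the residual, following Gould, Hribar and Nocedal [5]. In exact arithmetic, from a feasible start, both methods reduce to conjugate gradients on $K$ [3, Section 2]. In floating point they differ. An experiment in [3] favours the first, and the authors attribute this to its use of the constraint residual.

The rounding errors of a projection are analysed in [5], where residual update is introduced. Rozložník and Simoncini [12] identify the role of the eigenvalue 1 of $P^{-1}M$, propose a scaling that places it inside the spectral interval of $K$, and estimate the attainable accuracy. Jiránek and Rozložník [8] estimate the attainable accuracy of inexact saddle point solvers. To our knowledge, none of these analyses proves that the computed iteration converges, and the lack of a guarantee is noted in [9]. The convergence results in [7] and [2] concern positive definite systems.

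We prove the following results. Here $\varepsilon$ is the working precision and $\delta$ is the backward error of a solve with $P$ divided by $\sigma^2$. The positive results require $\delta$ to be below a fixed negative power of $2\Theta$, and "essentially" means up to a factor polynomial in $\Theta$ and $\log(1/\delta)$.

- The projected iteration, with one solve per step and no refinement of the projections, converges at the rate $e^{-2/\sqrt\kappa}$ until its error is essentially $\delta$ (Theorem 3.1).
- With iterative refinement it is backward stable after $O(\sqrt\kappa\log(1/\varepsilon))$ solves (Theorem 3.2). For a positive definite Hessian, a small regularization removes all conditions on the rank of the constraints and on the barrier parameter. The price is a power of the Hessian's condition number in the backward error (Corollary 3.3).
- The primal–dual iteration reaches an error of essentially $\sqrt\delta$ if $\lambda_-\ge1/2$ (Theorem 4.2).
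- Neither the square root nor the threshold can be improved (Theorem 4.3). Even with 1 inside the spectral interval, one rounding error can cause a breakdown while a constant fraction of the initial error remains.

Thus, in the worst case, the ranking of the two methods is the reverse of the one suggested in [3]. We make no claim about typical rounding errors, and we have not optimized the exponents in the polynomial factors.

## 2 The preconditioned conjugate gradient method in finite precision

Both algorithms begin by solving $P(x_0,w)=(0,b)$ and discarding $w$. We put $s=\|c\|+\Lambda\|x_0\|$. In both, $\hat\beta_j=\rho_j/\rho_{j-1}$ for $j\geq1$, and $p_0=g_0$.

**Algorithm 2.1** (primal–dual iteration). *Put $v_0=(x_0,0)$ and $r_0=k-Mv_0$. For $j=0,1,\dots$*

$$\begin{aligned}&\text{solve }Pg_j=r_j,\qquad \rho_j=r_j^Tg_j,\qquad p_j=g_j+\hat\beta_jp_{j-1},\\&\chi_j=p_j^TMp_j,\qquad\hat\alpha_j=\rho_j/\chi_j,\\&v_{j+1}=v_j+\hat\alpha_jp_j,\qquad r_{j+1}=r_j-\hat\alpha_jMp_j.\end{aligned}$$

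**Algorithm 2.2** (projected iteration with residual update [5], with one solve per step). *Choose $\tau\in(0,1)$. Put $y=0$ and $r_0=c-Hx_0$. For $j=0,1,\dots$*

$$\begin{aligned}&\text{solve }P(g_j,w_j)=(r_j,0),\qquad y\leftarrow y+w_j,\qquad\rho_j=g_j^Tg_j,\\&\text{if }\rho_j\le\tau^2s^2,\text{ return }v=(x_j,y)\text{ and }g=g_j,\\&p_j=g_j+\hat\beta_jp_{j-1},\qquad\chi_j=p_j^THp_j,\qquad\hat\alpha_j=\rho_j/\chi_j,\\&x_{j+1}=x_j+\hat\alpha_jp_j,\qquad r_{j+1}=g_j-\hat\alpha_jHp_j.\end{aligned}$$

### 2.1 Rounding errors and coordinates

From now on these symbols denote computed quantities. We exclude overflow and underflow and assume the following.

(R1) The errors in $u+\alpha w$, $u^Tw$ and $Xu$, for $X=H$ or $M$, are at most $\varepsilon(\|u\|+|\alpha|\|w\|)$, $\varepsilon\|u\|\|w\|$ and $\varepsilon\|X\|\|u\|$ respectively. Scalar operations have relative error at most $\varepsilon$.

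(R2) A solve with right-hand side $r$ returns $g$ with $\|Pg-r\|\le\varepsilon_P\|g\|$, where $\varepsilon_P\ge\varepsilon$.

In (R1), $\varepsilon$ is the unit roundoff times the usual dimensional factor. Condition (R2) says that $(P+\Delta P)g=r$ with $\|\Delta P\|\le\varepsilon_P$. The matrix $\Delta P$ may be unsymmetric and may change at every solve. It also accounts for a lower precision factorization, or for the pivot regularization of [1], [3]. We let $\delta$ be any number with $\delta\ge\varepsilon_P/\sigma^2$.

Write $A=LY^T$, where $[Z\ Y]$ is orthogonal. To a vector $v=(x,y)$ and a residual $r=(\bar r,\underline r)$ we assign the coordinates

$$(v^t,v^n,v^y)=(Z^Tx,\,Y^Tx,\,L^Ty),\qquad(r^t,r^n,r^c)=(Z^T\bar r,\,Y^T\bar r,\,L^{-1}\underline r).$$

The superscripts $t$ and $n$ are also used for vectors in $\mathbb R^n$. Let $|v|$ and $|r|_*$ be the Euclidean norms of these coordinates. Then

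$$\sigma\|v\|\le|v|\le\|v\|,\qquad\|r\|\le|r|_*\le\|r\|/\sigma,$$

$$P^{-1}r=(r^t,\ r^c,\ r^n-r^c),\qquad Mv=(Kv^t+Z^THYv^n,\ Y^THx+v^y,\ v^n).\tag{2}$$

In these norms $P^{-1}$ is bounded by 2, $M$ by $2\Lambda$, and $M^{-1}$ by $O(\Theta^2)$.

By (R2), $|Pg-r|_*\le\delta|g|$. For $\delta\le1/12$, every solve therefore satisfies

$$|g|\le3|r|_*,\qquad|g-P^{-1}r|\le6\delta|r|_*,\qquad\|Pg-r\|\le3\sigma\delta|r|_*.\tag{3}$$

In particular, $|k|_*/2\le s\le3\Lambda|k|_*$.

Given $\tau\in(0,1)$, define

$$N=2+\Big\lfloor\frac{\sqrt\kappa}{2}\log\frac{20\sqrt\kappa}{\tau}\Big\rfloor,\qquad\Omega=2\Theta+\log\frac1\tau,\qquad\eta=\frac1{1000\kappa N^3}.$$

We write $O_*(X)$ for a quantity of norm at most $\Omega^qX$, where $q$ is an absolute constant. In particular, $q$ does not depend on the step. Both $N$ and $1/\eta$ are $O_*(1)$.

### 2.2 Perturbed recurrences

Let $J<N$. Consider vectors $g_0,\dots,g_J$ and $p_0,\dots,p_J$ in $\mathbb R^{n-m}$, all nonzero except possibly $p_J$. Put

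$$\alpha_j=\frac{\|g_j\|^2}{p_j^TKp_j},\qquad\beta_j=\frac{\|g_j\|^2}{\|g_{j-1}\|^2},\qquad\beta_0=0.$$

We call these vectors a *run* if

$$\|p_j-g_j-\beta_jp_{j-1}\|\le\eta\|g_j\|\ \ (j\le J),\qquad\|g_{j+1}-g_j+\alpha_jKp_j\|\le\eta\|g_j\|\ \ (j<J).\tag{4}$$

Let $T$ be the symmetric tridiagonal matrix with diagonal and off-diagonal entries

$$a_j=\frac1{\alpha_j}+\frac{\beta_j}{\alpha_{j-1}},\qquad e_j=-\frac{\sqrt{\beta_{j+1}}}{\alpha_j}.\tag{5}$$

The next lemma is a version of results of Paige [11] and Greenbaum [7]. We give a direct proof, since we need it for arbitrary errors of the form (4).

**Lemma 2.1** *For every run, $p_J\ne0$ and the spectrum of $T$ lies in $[(1-\frac1{4N})\lambda_-,\,(1+\frac1{4N})\lambda_+]$. Moreover, for $i\le j\le J$,*

$$\frac{\lambda_-}2\le\frac1{\alpha_j}\le2\lambda_+,\qquad\|p_j\|\le2\sqrt\kappa\,\|g_j\|,\qquad\|g_j\|\le2\sqrt\kappa\,\|g_i\|,\tag{6}$$

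$$\|g_j\|\le5\sqrt\kappa\,e^{-2j/\sqrt\kappa}\|g_0\|.\tag{7}$$

**Proof.** Scale $K$ so that $\lambda_+=1$, and let $R=K^{1/2}$. Define unit vectors $u_j,u_j'$ and numbers $d_j,l_j\ge0$ by

$$u_j=g_j/\|g_j\|,\qquad d_ju_j'=Rp_j/\|g_j\|,\qquad l_j=d_{j-1}\sqrt{\beta_j},\qquad l_0=0.$$

If $p_J=0$, choose any unit vector $u_J'$ and read $1/\alpha_J=0$. Then $d_j^2=1/\alpha_j$, $a_j=d_j^2+l_j^2$ and $e_j=-d_jl_{j+1}$. The conditions (4) give

$$\begin{aligned}Ru_j&=d_ju_j'-l_ju_{j-1}'+f_j,&\|f_j\|&\le\eta&&(j\le J),\\Ru_j'&=d_ju_j-l_{j+1}u_{j+1}+f_j',&\|f_j'\|&\le\eta d_j&&(j<J).\end{aligned}\tag{8}$$

Put $o_j=d_{j-1}l_j\,u_{j-1}^Tu_j$ and $o_j'=l_jd_j\,(u_{j-1}')^Tu_j'$, with $o_0=o_0'=0$. Evaluating $u_j^TRu_{j-1}'$ and $u_j^TRu_j'$ from both lines of (8), we obtain

$$|o_j'-o_j|\le\eta l_j(1+d_{j-1}),\qquad|o_{j+1}-o_j'|\le\eta d_j(1+d_j).$$

Taking norms in (8) gives

$$d_j^2+l_j^2\le(1+\eta)^2+2o_j',\qquad d_j^2+l_{j+1}^2\le(1+\eta d_j)^2+2o_{j+1}.$$

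By induction along $d_0,l_1,d_1,\dots$, all these numbers are at most 2, and $|o_j|,|o_j'|\le12N\eta$. Hence

$$\begin{gathered}Ku_j=e_{j-1}u_{j-1}+a_ju_j+e_ju_{j+1}+h_j,\quad\|h_j\|\le9\eta,\quad|e_ju_j^Tu_{j+1}|\le12N\eta\quad(j<J),\\|u_j^TKu_j-a_j|\le27N\eta\quad(j\le J).\end{gathered}\tag{9}$$

Let $T_j$ be the leading block of $T$ with indices $0,\dots,j$, and let $\theta_j$ be its smallest eigenvalue. For $\lambda<\theta_{j-1}$, let $z=z(\lambda)$ be the vector with $z_j=1$ for which only the last entry of $(T_j-\lambda I)z$ may be nonzero. Put $\xi_i=\sum_{l\le i}z_lu_l$. For $i<j$, (9) gives

$$(K-\lambda I)\xi_i=e_i(z_iu_{i+1}-z_{i+1}u_i)+\sum_{l\le i}z_lh_l.$$

We insert this in the identity

$$\xi_j^T(K-\lambda I)\xi_j=\sum_{i\le j}z_i^2\,u_i^T(K-\lambda I)u_i+2\sum_{i<j}z_{i+1}u_{i+1}^T(K-\lambda I)\xi_i$$

and use (9) again. The result is

$$\big|\xi_j^T(K-\lambda I)\xi_j-z^T(T_j-\lambda I)z\big|\le60N\eta\|z\|^2.\tag{10}$$

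Let $\mu=\min(\lambda_-,\theta_{j-1})$. Suppose that $\theta_j<\mu$, and take $\lambda=(\theta_j+\mu)/2$. The vector $z(\theta_j)$ is an eigenvector of $T_j$. In an eigenbasis of $T_{j-1}$, its first $j$ components are those of $z(\lambda)$ multiplied by factors in $[1/2,1]$. Therefore

$$z(\lambda)^T(T_j-\lambda I)z(\lambda)=(\theta_j-\lambda)\,z(\theta_j)^Tz(\lambda)\le-\tfrac14(\mu-\theta_j)\|z(\lambda)\|^2.$$

Since $K-\lambda I\succeq0$, (10) implies $\mu-\theta_j\le240N\eta$. Also $\theta_0\ge\lambda_--27N\eta$, so that

$$\theta_J\ge\lambda_--240N^2\eta\ge\lambda_--\lambda_-/(4N).$$

The same argument for $-K$ and $-T$ bounds the largest eigenvalue.

The numbers $1/\alpha_j$ are the pivots of $T$, so they lie in its spectral interval. This proves $p_J\neq0$ and the first two bounds in (6).

Finally, apply the exact conjugate gradient method to $T$, with $\|g_0\|$ times the first coordinate vector as right-hand side. By (5), its coefficients are $\alpha_j,\beta_j$ and its residual norms are $\|g_j\|$. The monotonicity of the energy error gives the last bound in (6), and the classical Chebyshev estimate gives (7). □

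## 3 The projected iteration

### 3.1 Convergence

**Theorem 3.1** *There is an absolute constant $q$ with the following property. Assume (A1), (R1), (R2) and $\Omega^q\delta\le\tau$. Then all the $\chi_j$ computed by Algorithm 2.2 are positive, and the algorithm stops after at most*

$$N-1\le1+\frac{\sqrt\kappa}2\log\frac{20\sqrt\kappa}\tau$$

*steps. Its output satisfies $|v|\le\Omega^q|k|_*$, $|v-v_*|\le\Omega^q\tau|v_*|$, and*

$$k-Mv=(g,0)+f,\qquad\|g\|\le\Omega^q\tau|k|_*,\qquad\|f\|\le\Omega^q\sigma\delta|k|_*.\tag{11}$$

**Proof.** Put $t_i=\|g_i^t\|$. By (3), $t_0\le2s$. Call $j$ *regular* if $(g_i^t,p_i^t)_{i\le j}$ is a run and, for $i\le j$, the computed $\hat\alpha_i,\hat\beta_i$ agree with the $\alpha_i,\beta_i$ of this run to relative error $\eta$. The index $-1$ is regular by convention. Suppose that $j<N$ and that $j-1$ is regular.

*(a) Size of the vectors.* By (6), for $i<j$, the numbers $\hat\alpha_i$ and $1/\hat\alpha_i$ and all products of consecutive $\hat\beta_i$ are $O_*(1)$. The vectors $g_i^t$ and $p_i^t$ are $O_*(s)$. Let

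$$S=s+\max_{i\le j}\|r_i\|+\max_{i<j}\|p_i\|.$$

By (3), $\|g_i\|\le3S$ and $\|Ag_i\|\le3\sigma\delta S$ for $i\le j$. Unrolling

$$Ap_i=Ag_i+\hat\beta_iAp_{i-1}+O_*(\varepsilon S)$$

gives $Ap_i=O_*(\sigma\delta S)$ for $i<j$. Thus $g_i^n$ and $p_i^n$ are $O_*(\delta S)$. The formula for $r_{i+1}$ now gives $S=O_*(s+\delta S)$, so $S=O_*(s)$. We conclude that

$$Ag_i,\ Ap_i=O_*(\sigma\delta s),\qquad g_i^n,\ p_i^n=O_*(\delta s),\tag{12}$$

for $i\le j$ in the case of $g_i$ and for $i<j$ in the case of $p_i$.

*(b) The tangential equations.* Suppose that the algorithm does not stop at any step $i\le j$, and put $\zeta=\delta/\tau$. By (12) and (3), for $i\le j$,

$$t_i\ge\tau s/2,\qquad\rho_i=t_i^2(1+O_*(\zeta)),\tag{13}$$

$$g_i^t=g_{i-1}^t-\hat\alpha_{i-1}Kp_{i-1}^t+O_*(\delta s)\qquad(i\ge1).\tag{14}$$

If $j\geq1$, these relations and (6) give $t_j=O_*(t_{j-1})$ and $\hat\beta_j=O_*(1)$. Hence the bounds in (a) also hold for $p_j$. For $i\le j$ we obtain

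$$p_i^t=g_i^t+\hat\beta_ip_{i-1}^t+O_*(\delta s),\tag{15}$$

$$\chi_i=(p_i^t)^TKp_i^t+O_*(\zeta)\big(t_i^2+\|p_i^t\|^2\big).\tag{16}$$

*(c) The index $j$ is regular.* By (13), (16) and (6),

$$\hat\alpha_i=\alpha_i(1+O_*(\zeta))\ \ (i<j),\qquad\hat\beta_i=\beta_i(1+O_*(\zeta))\ \ (i\le j).$$

In these ranges of $i$ we also have $\alpha_i\|Kp_i^t\|=O_*(t_i)$ and $\beta_i\|p_{i-1}^t\|=O_*(t_i)$. Moreover $\delta s\le2\zeta t_i$. Replacing the computed coefficients in (14) and (15) by $\alpha_i,\beta_i$ therefore gives (4), with $O_*(\zeta)$ in place of $\eta$.

The hidden exponents do not depend on $j$. For large $q$ we thus have a run up to the index $j$. Lemma 2.1 and (16) then show that $\chi_j>0$ and $\hat\alpha_j=\alpha_j(1+O_*(\zeta))$. Hence $j$ is regular.

*(d) The output.* If the algorithm had not stopped by step $N-1$, then (13) and (7) would give

$$\tau s/2\le t_{N-1}\le10\sqrt\kappa\,e^{-2(N-1)/\sqrt\kappa}s<\tau s/2,$$

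which is impossible.

Part (a) holds at the stopping index. By (3), the iterates are $O_*(s)$ in the norm $|\cdot|$, and hence $O_*(s/\sigma)$ in the Euclidean norm.

Consider $c-Hx_i-A^Ty-g_i$, evaluated after $w_i$ has been added to $y$. It consists only of the residuals of the solves and of rounding errors covered by (R1). Each of these $O(N)$ terms is $O_*(\sigma\delta s)$, because $\varepsilon/\sigma\le\sigma\delta$. By (3) and (12), $b-Ax_i$ is also $O_*(\sigma\delta s)$. This proves (11).

It follows that $|k-Mv|_*=O_*(\tau|k|_*)$. The bounds on $M$ and $M^{-1}$ give the estimate for $|v-v_*|$. □

### 3.2 Backward stability

The estimate (11) still contains the conditioning of $A$, and we remove it by refinement. Refinement is used in [4] in the same spirit, for preconditioned normal equations.

**Algorithm 3.1** *Put $\tau=\sqrt\delta$, $\ell=\lceil4\log\varepsilon/\log\delta\rceil$ and $v=0$.*

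1. *Repeat $\ell$ times: compute $k-Mv$, apply Algorithm 2.2 to this right-hand side, and add the resulting solution to $v$.*
2. *Compute $k_0=k-Mv$. For $i=0,\dots,\ell-1$, apply Algorithm 2.2 to $k_i$, call its outputs $d_i$ and $g^{(i)}$, and put $k_{i+1}=(g^{(i)},0)$.*
3. *Return $v+(d_0+(d_1+\cdots+d_{\ell-1}))$, adding from right to left.*

The second phase does not recompute the true residual. Each recomputation would introduce an error of relative size $\varepsilon/\sigma$ in the norm $|\cdot|_*$.

**Theorem 3.2** *There are absolute constants $q$ and $C$ with the following property. Assume (A1), (R1), (R2) and $\delta\le(2\Theta)^{-q}$. Then Algorithm 3.1 uses $O(\sqrt\kappa\log(1/\varepsilon))$ solves and matrix–vector products, and its result satisfies*

$$(M+\Delta M)v=k,\qquad\|\Delta M\|\le C\varepsilon\Lambda.$$

Note that $\Lambda\le\|M\|$ when $\|A\|=1$. The backward error depends on the working precision, and not on $\varepsilon_P$, $\sigma$ or $\kappa$.

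**Proof.** For large $q$, each of the finitely many $O_*(1)$ factors below is at most $\delta^{-1/8}$, and Theorem 3.1 applies. Each call takes $O(\sqrt\kappa\log(1/\delta))$ steps, and there are $2\ell$ calls. This gives the operation count. Put $\varrho=\delta^{1/4}$, so that $\varrho^\ell\le\varepsilon$.

In the first phase, let $R_i$ be the value of $|k-Mv|_*$ after $i$ passes. Then $\|v-v_*\|=O_*(R_i/\sigma)$. By (R1), the errors in forming the residual and in updating $v$ contribute

$$O_*(\varepsilon/\sigma)\|v_*\|+O_*(\delta)R_i$$

to $R_{i+1}$. By (11), a call reduces the $|\cdot|_*$ norm of its right-hand side by a factor $O_*(\tau)$. Thus

$$R_{i+1}\le\varrho R_i+O_*(\varepsilon/\sigma)\|v_*\|,\qquad R_0=O_*(\|v_*\|).$$

At the end of this phase, $R_\ell=O_*(\varepsilon/\sigma)\|v_*\|$ and $\|v-v_*\|=O_*(\delta)\|v_*\|$. Consequently

$$\|k_0-(k-Mv)\|=O(\varepsilon\Lambda)\|v_*\|,\qquad|k_0|_*=O_*(\varepsilon/\sigma)\|v_*\|.$$

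In the second phase, (11) gives $|k_i|_*\le\varrho^i|k_0|_*$ and $k_i-Md_i=k_{i+1}+f_i$, with $f_i=O_*(\sigma\delta|k_i|_*)$. Summing, we obtain

$$\Big\|k_0-M\sum_id_i\Big\|=O_*(\sigma\delta)|k_0|_*=O_*(\delta)\,\varepsilon\|v_*\|.$$

Also $\|d_i\|\le|d_i|/\sigma=\varrho^i\,O_*(\delta)\|v_*\|$. Adding the $d_i$ from right to left therefore causes an error $O_*(\delta)\varepsilon\|v_*\|$. The last addition causes an error $O(\varepsilon)\|v_*\|$.

The returned vector thus satisfies $\|k-Mv\|=O(\varepsilon\Lambda)\|v_*\|$ and $\|v\|\ge\|v_*\|/2$. For $k\neq0$, take $\Delta M=(k-Mv)v^T/\|v\|^2$. For $k=0$ the result is $v=0$. □

### 3.3 The Newton system of an interior–point method

The reduced Newton matrix of [3] has the form

$$M_F=\begin{pmatrix}Q&A^T\\A&-F\end{pmatrix}.$$

Here $F\succeq0$ is diagonal, and it vanishes on the equality constraints. Scaling the constraints makes $A$ and $F$ bounded. Near a degenerate solution, however, $M_F$ may be arbitrarily ill conditioned.

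**Corollary 3.3** *There is an absolute constant $q$ with the following property. Let $\kappa^{-1}I\preceq Q\preceq I$, let $A$ have any rank and satisfy $\|A\|\le1/2$, and let $F$ be diagonal with $0\preceq F\preceq I/4$. Suppose that $\varphi=2(2\kappa)^q\varepsilon_P\le1/4$, and let $E$ be the computed value of $(F+\varphi I)^{1/2}$. Apply Algorithm 3.1, under (R1) and (R2) and with $\delta=(2\kappa)^{-q}$, to*

$$\begin{pmatrix}Q&0&A^T\\0&I&E\\A&E&0\end{pmatrix}\begin{pmatrix}x\\\xi\\y\end{pmatrix}=\begin{pmatrix}c\\0\\b\end{pmatrix}.$$

*After $O(\sqrt\kappa\log(1/\varepsilon))$ solves, the computed $(x,y)$ satisfies $(M_F+\Delta M)(x,y)=(c,b)$ with $\|\Delta M\|=O(\varphi)$.*

**Proof.** The constraint matrix $[A\ E]$ has norm at most 1, and $\sigma^2\ge\varphi/2$. We may take $\Lambda=1$ and $\Theta=\kappa$, so Theorem 3.2 applies. All three block residuals are $O(\varepsilon)\|(x,\xi,y)\|$. The second of them shows that $\|(x,\xi,y)\|\le4\|(x,y)\|$. Finally,

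$$b-Ax+Fy=(b-Ax-E\xi)+E(\xi+Ey)-(E^2-F)y,$$

and $\|E^2-F\|\le\varphi+O(\varepsilon)$. □

Neither the number of solves nor the backward error depends on the barrier parameter or on a constraint qualification.

## 4 The primal–dual iteration

### 4.1 Convergence above the threshold

By (2), the non-tangential components in Algorithm 2.1 obey the conjugate gradient recurrence at the eigenvalue 1, with forcing terms. The role of this eigenvalue was recognized in [12]. The next lemma controls the errors injected at every step.

**Lemma 4.1** *Let $\lambda_-\ge1/2$. Suppose that $\hat\alpha_i,\hat\beta_i$, for $i<j\le N$, agree with the coefficients of a run to relative error $\eta$. Let*

$$\pi_i=\xi_i+\hat\beta_i\pi_{i-1}+f_i,\qquad\xi_{i+1}=\xi_i-\hat\alpha_i\pi_i+h_i\qquad(0\le i<j),$$

*with $\pi_{-1}=0$. Then all these $\xi_i$ and $\pi_i$ are*

$$O_*\Big(\|\xi_0\|+\max_{i<j}(\|f_i\|+\|h_i\|)\Big).$$

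**Proof.** Form $\hat T$ from the coefficients $\hat\alpha_i,\hat\beta_i$ as in (5). Then $\|\hat T-T\|\le12\eta\lambda_+$. By Lemma 2.1, the eigenvalues of $\hat T$ are at least $\frac12(1-\frac1{2N})$.

Consider the scalar recurrence without forcing, started at an index $i$ from $(\xi_i,\pi_i)=(1,1)$. It evaluates a conjugate gradient residual polynomial at 1, so

$$\xi_l=\prod_\theta(1-1/\theta).$$

Here $\theta$ runs over the eigenvalues of the matrix (5) formed from the coefficients with indices $i,\dots,l-1$, with $\hat\beta_i$ replaced by zero. That matrix is a Schur complement of a leading block of $\hat T$. Its eigenvalues are therefore no smaller than the least eigenvalue of $\hat T$. Hence $|1-1/\theta|\le1+2/N$ and $|\xi_l|\le\exp(2)$.

The term $h_{i-1}$ enters as a multiple of the state $(1,1)$ at the index $i$. The term $f_i$ enters as a multiple of $(0,1)=(1,1)-(1,0)$, and the state $(1,0)$ becomes $(1,1)$ at the next index. Superposition bounds all the $\xi_i$. The formula $\pi_i=(\xi_i-\xi_{i+1}+h_i)/\hat\alpha_i$ and (6) bound the $\pi_i$. □

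**Theorem 4.2** *There is an absolute constant $q$ with the following property. Assume (A1), (R1), (R2), $\lambda_-\ge1/2$ and $\Omega^q\delta\le\tau^2$. Then Algorithm 2.1 produces, for some $j\le N-1$, an iterate with*

$$\|x_j-x_*\|\le\Omega^q\tau s,$$

*and $\rho_i,\chi_i>0$ for all $i<j$.*

**Proof.** Put $t_i=\|r_i^t\|$. Define regular indices as in Theorem 3.1, with $r_i^t$ in place of $g_i^t$. We have $t_0\le2s$, $|r_0|_*=O_*(s)$ and $r_0^c=O_*(\delta s)$.

Suppose that $j<N$ and that $j-1$ is regular. By (6), the earlier coefficients are $O_*(1)$, and $r_i^t,p_i^t=O_*(s)$ for $i<j$. Put

$$S=s+\max_{i\le j}|r_i|_*+\max_{i<j}|p_i|.$$

By (R1) and (3), each error in the vector recurrences of these steps is $O_*(\delta S)$ in the coordinates (2).

The pair $(r_i^c,p_i^n)$ satisfies the recurrence of Lemma 4.1 with forcing $O_*(\delta S)$. It is therefore $O_*(\delta S)$.

The pair $(r_i^n,p_i^y)$ satisfies the same recurrence with

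$$f_i=-r_i^c+O_*(\delta S),\qquad h_i=-\hat\alpha_iY^TH(Zp_i^t+Yp_i^n)+O_*(\delta S).$$

It is therefore $O_*(s+\delta S)$. One step of the tangential recurrence gives the same bound for $r_j^t$. Thus $S=O_*(s+\delta S)$, and we obtain

$$S=O_*(s),\qquad r_i^c=O_*(\delta s)\ \ (i\le j),\qquad p_i^n=O_*(\delta s)\ \ (i<j).\tag{17}$$

Suppose now that $t_i\ge\tau s/2$ for all $i\le j$, and put $\zeta=\delta/\tau^2$. By (2) and (17),

$$\rho_i=t_i^2+2(r_i^n)^Tr_i^c-\|r_i^c\|^2+O_*(\delta s^2)=t_i^2(1+O_*(\zeta)).$$

Thus (13) holds. So does (14), with $r_i^t$ in place of $g_i^t$. As before, $\hat\beta_j=O_*(1)$. Hence $|p_j|=O_*(s)$ and $p_j^n=O_*(\delta s)$, and (15) follows. Furthermore,

$$\chi_i=(p_i^t)^TKp_i^t+O_*(\delta s^2),$$

which implies (16). Part (c) of the proof of Theorem 3.1 used only (13)–(16), the inequality $\zeta\ge\delta/\tau$ and the smallness of $\zeta$. It shows that $j$ is regular.

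By (7), there is a first $j\le N-1$ with $t_j<\tau s/2$, and (17) holds at this index. Summing the errors in the updates gives $|k-Mv_j-r_j|_*=O_*(\delta s)$. By (2), $x_j-x_*$ depends only on the $t$ and $c$ components of $k-Mv_j$. These are $O_*(\tau s)$. □

**Remark:** Before scaling, the condition $\lambda_-\ge1/2$ says that $G\preceq2H$ on the null space of $A$. Given a lower bound on the reduced spectrum, it can be enforced by multiplying $G$ by a scalar. In exact arithmetic this leaves the iterates $x_j$ unchanged.

### 4.2 Breakdown

We say that Algorithm 2.1 *fails* if it meets a zero denominator or a value $\chi_j\le0$. The second event is a false indication of nonpositive curvature. For $0<\lambda_-<\lambda'<1/2$, define $\omega_0,\omega_1>0$ and $\gamma$ by

$$\cosh\omega_0=\frac{\lambda'+\lambda_-}{\lambda'-\lambda_-},\qquad\cosh\omega_1=\frac{2-\lambda'-\lambda_-}{\lambda'-\lambda_-},\qquad\gamma=\frac{\omega_0}{2\omega_1}<\frac12.$$

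**Theorem 4.3** *Let $0<\varepsilon<1$. In each of the two cases below there are a system (1), with $m=1$, $\sigma=1$ and $H$ positive diagonal, and a number $\vartheta_*\in(0,\varepsilon]$, with the following property.*

*Let the initial solve return $x_0=(1+\vartheta)A^Tb$ with $\vartheta\in[\vartheta_*,\varepsilon]$, which (R2) allows, and let all other operations be exact. Then Algorithm 2.1 fails by step $J$. For $\vartheta=\vartheta_*$ it meets a zero denominator. Every iterate formed up to the failure satisfies $\|x_j-x_*\|_H\ge\mathcal E$.*

*(i) For any $0<\lambda_-<\lambda_+$, we can take $K$ with eigenvalues $\lambda_-$ and $\lambda_+$, $J=1$ and $\mathcal E=c_1\sqrt\varepsilon$. The constant $c_1>0$ and an upper bound for $s$ depend only on $\lambda_\pm$.*

*(ii) For any $0<\lambda_-<\lambda'<1/2$, we can take $K$ with extreme eigenvalues $\lambda_-$ and 2, with $s\le7$ and $\|x_0-x_*\|_H\le2$, and*

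$$J=1+\Big\lceil\frac{\log(3/\varepsilon)}{2\omega_1}\Big\rceil,\qquad\mathcal E=e^{-2\omega_0}(\varepsilon/3)^\gamma.$$

**Proof.** Let $K=\operatorname{diag}(\lambda_i)$ have at least $J+1$ distinct eigenvalues, and choose weights $\nu_i>0$. Take

$$H=\operatorname{diag}(K,1),\qquad A=(0,\dots,0,1),\qquad b=1,\qquad c=\big((\sqrt{\lambda_i\nu_i})_i,\ 2\big).$$

The vector $(1+\vartheta)(A^T,-1)$ is an admissible result of the initial solve. It gives $r_0^n=1-\vartheta$ and $r_0^c=-\vartheta$.

Here $P^{-1}M=\operatorname{diag}(K,I_2)$. For a polynomial $\psi$ and $p=\psi(P^{-1}M)g_0$, we therefore have

$$p^TMp=\sum_i\lambda_i^2\nu_i\psi(\lambda_i)^2-(2\vartheta-\vartheta^2)\,\psi(1)^2.\tag{18}$$

Define

$$w_J=\min\Big\{\sum_i\lambda_i^2\nu_i\psi(\lambda_i)^2:\ \deg\psi\le J,\ \psi(1)=1\Big\}>0.$$

In both cases we shall arrange that $w_J\le\varepsilon$. Then the equation $2\vartheta_*-\vartheta_*^2=w_J$ has a solution $\vartheta_*\in(0,\varepsilon]$. On polynomials of degree at most $J$, the form (18) is not positive definite for $\vartheta\in[\vartheta_*,\varepsilon]$. For $\vartheta=\vartheta_*$ it is positive semidefinite and singular.

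If no denominator vanishes through step $J$, then $p_0,\dots,p_J$ are $M$-conjugate and correspond to polynomials of exact degrees $0,\dots,J$. They diagonalize (18), with diagonal entries $\chi_0,\dots,\chi_J$. These entries cannot all be positive. For $\vartheta=\vartheta_*$ they are nonnegative, so they cannot all be nonzero. This proves the assertions about failure.

For $j\le J$ we have $x_*^t-x_j^t=\phi(K)x_*^t$, where $\phi(0)=1$ and $\deg\phi\le J$. Hence

$$\|x_j-x_*\|_H^2\ge\sum_i\nu_i\phi(\lambda_i)^2.\tag{19}$$

It remains to choose the eigenvalues and the weights.

*(i)* Label the two eigenvalues so that $\lambda_1\ne1$. Take $\nu_1=1$ and $\nu_2=c_2\varepsilon$. The polynomial $\psi(\lambda)=(\lambda-\lambda_1)/(1-\lambda_1)$ shows that $w_1\le\varepsilon$ for some $c_2\in(0,1]$ depending only on $\lambda_\pm$. Every linear $\phi$ with $\phi(0)=1$ satisfies

$$\max_i|\phi(\lambda_i)|\ge\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$

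The claim follows from (19).

*(ii)* Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$ transplanted to $[\lambda_-,\lambda']$. Take as eigenvalues the $J+1$ extremal points $\lambda_i$ of $\mathcal T_J$, together with the eigenvalue 2, which receives weight 1.

Let $\mathcal L_i$ be the Lagrange polynomials of the extremal points. The alternation of signs gives $\sum_i|\mathcal L_i(0)|=\cosh(J\omega_0)$. As in the classical worst case for conjugate gradients [6], give $\lambda_i$ the weight $\nu_i=|\mathcal L_i(0)|/\cosh(J\omega_0)$. Interpolation and the Cauchy–Schwarz inequality yield

$$1=\phi(0)\le\cosh(J\omega_0)\Big(\sum_i\nu_i\phi(\lambda_i)^2\Big)^{1/2}.$$

By (19), the error is at least $e^{-J\omega_0}\ge\mathcal E$.

Finally, take $\psi(\lambda)=(2-\lambda)\mathcal T_{J-1}(\lambda)/\mathcal T_{J-1}(1)$. It vanishes at 2, and $\lambda(2-\lambda)\le3/4$ on $[\lambda_-,\lambda']$. Hence

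$$w_J\le\tfrac94e^{-2(J-1)\omega_1}\le\varepsilon.$$

The bounds on $s$ and on the initial error follow because the weights sum to 2. □

Part (i) shows that no scaling of $G$ improves the square root in Theorem 4.2. Part (ii) shows that the conclusion of that theorem is false for every $\lambda_-<1/2$.

For an explicit instance, let $\varepsilon\le e^{-4}$, $\lambda'=1/4$ and $\lambda_-=1/\log^2(1/\varepsilon)$. Then $e^{\omega_0}\le3$ and $\gamma\le\sqrt{\lambda_-}$, so that $\mathcal E\ge1/40$. For $\varepsilon=10^{-16}$, this is a positive definite problem with one perfectly conditioned constraint, with $\kappa<3000$, and with 1 inside the spectral interval. A single error of size at most $\varepsilon$ makes Algorithm 2.1 divide by zero by step 9, while more than one percent of the initial error remains.
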